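# DUELING BANDIT PROBLEMS WITH A FADING BEST ARM

Claude

*Autonomous unpublished manuscript*

At each stage, two of $n\ge3$ arms are chosen to play a game. An unknown best arm wins a game played at stage $t$ with conditional probability at least $p_t\ge1/2$, where $\sup_t p_t<1$. All other games may be decided arbitrarily. The weak regret is the number of stages at which the best arm does not play, and its mean can be kept finite when $p_t$ is a constant above $1/2$. We determine how fast $p_t$ may approach $1/2$. If $2p_t-1=\lambda/\sqrt t$ for large $t$, then a finite mean can be guaranteed if and only if $\lambda^2>n$, and a finite $k$th moment if and only if $\lambda^2>kn$. More generally, if $\liminf t(2p_t-1)^2>2$, the minimax expected regret over $T$ stages is within constant factors of $\sum_{t\le T}\prod_{s<t}(4p_s(1-p_s))^{1/n}$. The number 2 in this condition cannot be lowered. A single rule, which is not told the $p_t$, has finite expected regret whenever $\liminf t(2p_t-1)^2>n$.

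**Keywords:** applied probability, dueling bandits, lower bounds, weak regret

## 1. INTRODUCTION

In a dueling bandit problem, a learner repeatedly selects two of $n$ arms and sees which of them wins a game. Under the weak regret criterion, a stage costs nothing when the best arm is one of the players, and costs one unit otherwise. The learner can therefore keep a favorite in play while testing the other arms against it, and the total cost over an infinite horizon can be finite.

Peköz, Ross and Zhang [8] showed that little is needed for this. They assumed that the best arm wins each of its games with probability at least $p>1/2$, whatever happened earlier, and they placed no restriction on the remaining games. They proved that their Beat the Winner rule (BTW) then has finite expected regret. Because this model does not require stationarity, it is natural to ask how far its one assumption can be relaxed.

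We replace $p$ by $p_t=(1+a_t)/2$ at stage $t$. Throughout, $n\ge3$ and $0\le a_t\le\bar a<1$. The answer is governed by

$$G_t=\prod_{s<t}(1-a_s^2)^{1/n}.$$

In Section 2, we give a rule that uses the $a_t$ and whose expected regret is at most $\sum_tG_t/(1-\bar a)$. A version that does not use them has finite expected regret whenever $\liminf ta_t^2>n$. In contrast, BTW can have almost surely infinite regret when $a_t$ is of order $t^{-1/4}$.

Section 3 contains the main result, a matching lower bound for all rules. If $k>0$ and $\liminf ta_t^2>2k$, then the minimax $k$th moment of the regret over $T$ stages has order $\sum_{t\le T}t^{k-1}G_t$. The lower bound holds even if the learner knows the $a_t$ and the inferior arms are evenly matched. In particular, when $a_t=\lambda/\sqrt t$ for large $t$, the minimax expected regret is as follows.

| Range | Minimax expected regret over $T$ stages |
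|---|---|
| $\lambda^2>n$ | bounded |
| $\lambda^2=n$ | $\Theta(\log T)$ |
| $2<\lambda^2<n$ | $\Theta(T^{1-\lambda^2/n})$ |
| $0<\lambda^2<2$ | unbounded, but $O(T^{1-\lambda^2/n-\delta})$ for some $\delta>0$ |

We do not determine the exact exponent in the last row, where our rule uses the horizon. We also show that almost surely finite regret can be guaranteed exactly when $\sum_ta_t^2=\infty$, and that no single rule achieves this for all such sequences, even the nonincreasing ones.

Chen and Frazier [1] obtained bounded weak regret with their Winner Stays rule (WS-W), which plays the two arms having the most wins minus losses. For fixed $p$, the bounds in [8] for both WS-W and BTW are quadratic in $n$. Kolpaczki *et al.* [7] obtained $O(n\log n/(2p-1)^2)$ for a known gap, and also studied preferences that change at finitely many times. For fixed preference matrices, Saad *et al.* [9] proved upper and lower bounds that give the optimal order $n/(2p-1)^2$. Wang and Ding [12] explain the conversion of those bounds to binary regret, and give another rule that is linear in $n$. Adversarial preferences have been considered by Hilgendorf [3] and, under a Borda criterion, by Saha *et al.* [10]. As far as we know, all earlier infinite-horizon bounds require a fixed positive gap, and the rate at which the gap may vanish has not been studied.

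Several of our tools are borrowed. Our rule is WS-W with likelihood ratios in place of its scores, and playing the arm most likely to be best goes back at least to Feldman [2]. Fractional moments of likelihood ratios and the square-summability condition come from Kakutani [6]. The second moment argument for mixtures is standard in signal detection [5].

A fading advantage arises, for instance, when a recommender displays two products at a time and the competitors of the best product gradually catch up with it. Our results say when the system can expect to omit the best product only finitely many times.

## 2. FINITE REGRET: WEIGHTED WINNER STAYS

We first fix the model. At stage $t=1,2,\ldots$, a rule selects two distinct arms to play, and the other arms *rest*. Let $\mathcal F_t$ be generated by the rule's randomization and the results of the games before stage $t$. An *environment* specifies a best arm $i^*$ and the conditional law of each result. It is *admissible* for the schedule $(a_t)$ if, whenever $i^*$ plays at stage $t$, its probability of winning given $\mathcal F_t$ is at least $(1+a_t)/2$.

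Let $X_T$ be the number of stages $t\le T$ at which $i^*$ rests, and let $X=X_\infty$. For real $k>0$ and $T\le\infty$, put

$$V_k(T)=\inf_{\text{rules}}\ \sup_{\text{admissible environments}}E[X_T^k].$$

The rule may depend on $n$, $k$, $T$ and the schedule. Lowering the schedule enlarges the set of admissible environments, and so cannot decrease $V_k(T)$.

We use Ville's inequality [11]: a nonnegative supermartingale that starts at 1 ever reaches a level $x$ with probability at most $1/x$.

### 2.1. Weighted Winner Stays

*Weighted Winner Stays Rule*

- Every arm starts with weight 1.
- For stage $t=1,2,\ldots$
  - The two arms of largest weight play, with ties broken by index.
  - The winner's weight is multiplied by $1+a_t$, and the loser's by $1-a_t$.

Let $w_i(t)$ be the weight of arm $i$ at the start of stage $t$. These weights can be computed under any rule. Whichever arms play and whoever wins,

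$$\prod_{i=1}^nw_i(t)=G_t^{\,n}.\tag{2.1}$$

LEMMA 2.1: *Under Weighted Winner Stays, every arm that rests at stage $t$ has weight at most $G_t/(1-\bar a)$.*

PROOF: Let $\nu_t$ be the third largest weight at stage $t$. The $n-2$ resting arms have weights at most $\nu_t$, and these do not change at that stage. Hence $\nu_{t+1}\le\nu_t$.

We claim that all weights at stage $t$ are at least $(1-\bar a)\nu_t$. This is true for $t=1$. If it is true at stage $t$, it remains true for the resting arms because $\nu_{t+1}\le\nu_t$. The two players start with weights at least $\nu_t$, and so finish with weights at least $(1-\bar a)\nu_{t+1}$. The claim follows, and Eq. (2.1) gives $G_t\ge(1-\bar a)\nu_t$. ■

THEOREM 2.2: *Under Weighted Winner Stays, in every admissible environment,*

$$P(i^*\text{ rests at some stage }s\ge t)\le\frac{G_t}{1-\bar a}.\tag{2.2}$$

*Consequently, for all $k>0$ and $T\le\infty$,*

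$$E[X_T^k]\le\frac{\max(k,1)}{1-\bar a}\sum_{t\le T}t^{k-1}G_t.$$

PROOF: If $i^*$ plays at stage $t$ and wins with conditional probability $r\ge(1+a_t)/2$, then $1/w_{i^*}$ is multiplied by a factor of conditional mean

$$\frac r{1+a_t}+\frac{1-r}{1-a_t}\le1.$$

Thus $1/w_{i^*}(t)$ is a supermartingale. If $i^*$ rests at a stage $s\ge t$, Lemma 2.1 gives $1/w_{i^*}(s)\ge(1-\bar a)/G_s\ge(1-\bar a)/G_t$. Ville's inequality yields Eq. (2.2).

Let $R$ be the last stage up to a finite horizon $T$ at which $i^*$ rests, with $R=0$ if there is none. Then

$$E[X_T^k]\le E[R^k]=\sum_{t\le T}\big(t^k-(t-1)^k\big)P(R\ge t).$$

Now use $t^k-(t-1)^k\le\max(k,1)t^{k-1}$. Monotone convergence covers $T=\infty$. ■

### 2.2. An Unknown Schedule

In [8], the learner does not know $p$. The following rule likewise needs no knowledge of the schedule.

COROLLARY 2.3: *There is a deterministic rule, depending only on $n$, such that $E[X]<\infty$ in every environment that is admissible for some schedule with $\liminf ta_t^2>n$.*

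PROOF: Let $g(t)=1/((t+1)\log^2(t+1))$, and define $b_t>0$ by

$$1-b_t^2=\big(g(t+1)/g(t)\big)^n.$$

Then $tb_t^2\to n$ and $\bar b=\sup_tb_t<1$. Run Weighted Winner Stays with $b_t$ in place of $a_t$. The geometric mean of the weights at stage $t$ is $g(t)/g(1)$.

There is a $t_1$ such that $a_t\ge b_t$ for $t\ge t_1$. From stage $t_1$ on, $1/w_{i^*}(t)$ is a supermartingale, and its value at $t_1$ is at most $(1-\bar b)^{-t_1}$. As in Theorem 2.2, $i^*$ rests at stage $t$ with probability $O(g(t))$, which is summable. ■

### 2.3. Comparison with BTW and WS-W

Let $P_i$ denote the environment in which arm $i$ wins at stage $t$ with probability exactly $(1+a_t)/2$, and games without arm $i$ are decided by fair coins. At each stage, this is a Bradley–Terry model with $n-1$ equal values. Write $E_i$ for its expectation.

PROPOSITION 2.4: *Under $P_i$, BTW has $X=\infty$ almost surely if $a_t=O(t^{-1/4})$, and WS-W has $X=\infty$ almost surely if $a_t=O(t^{-1/2})$.*

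The proof is in the Appendix. Thus, neither rule has finite regret for $a_t=\lambda/\sqrt t$, however large $\lambda$ is.

## 3. INFINITE REGRET: LIKELIHOOD RATIO APPROACH

Fix an arbitrary rule. Let $Q$ be the law of the process when all games are fair. The result of a game involving $i$ is $1\pm a_t$ times as likely under $P_i$ as under $Q$, and other results are equally likely under the two laws. Hence

$$P_i(A)=E_Q[w_i(t)\mathbf 1_A],\qquad A\in\mathcal F_t.\tag{3.1}$$

Resting an arm therefore costs its weight. By Eq. (2.1), the resting weights can all be much smaller than $G_t$ only if a player's weight is much larger. We show that a rule cannot sustain this imbalance. An arm that plays nearly all the time loses weight quickly under $Q$, and an arm that rests with a large weight causes regret.

### 3.1. The Series Test

Call the stages $2^j\le t<2^{j+1}$ *block $j$*. For $\alpha,\varepsilon\in(0,1)$, let $B_{ij}$ be the event that arm $i$ rests at $\varepsilon2^j$ or more stages of block $j$, and put

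$$m_j=\frac1n\sum_iE_Q[w_i(2^j)^\alpha],\qquad \pi_j=\frac1n\sum_iP_i(B_{ij}).$$

The arithmetic–geometric mean inequality, Eq. (2.1) and Jensen's inequality give

$$G_{2^j}^{\,\alpha}\le m_j\le1.\tag{3.2}$$

LEMMA 3.1: *Suppose that $ta_t^2\ge\ell>0$ throughout block $j$. With $\beta=\alpha(1-\alpha)\ell/2$ and $\theta=\exp\{-\beta(\log2-\varepsilon)\}$,*

$$m_{j+1}\le\theta m_j+\pi_j^\alpha.$$

PROOF: The binomial coefficients $\binom\alpha{2r}$, $r\ge1$, are all negative. So, for $t$ in the block,

$$\frac{(1+a_t)^\alpha+(1-a_t)^\alpha}2\le1-\frac{\alpha(1-\alpha)}2a_t^2\le e^{-\beta/t}.$$

Let $H_i(t)$ be the sum of $1/s$ over the stages $2^j\le s<t$ at which $i$ plays. The preceding inequality shows that $w_i(t)^\alpha e^{\beta H_i(t)}$, $2^j\le t\le2^{j+1}$, is a supermartingale under $Q$.

The sum of $1/s$ over the whole block is at least $\log2$, and each stage of rest removes at most $2^{-j}$. Thus $H_i(2^{j+1})\ge\log2-\varepsilon$ outside $B_{ij}$, and

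$$E_Q[w_i(2^{j+1})^\alpha\mathbf 1_{B_{ij}^c}]\le\theta\,E_Q[w_i(2^j)^\alpha].$$

On the remaining event, Jensen's inequality and Eq. (3.1) give

$$E_Q[w_i(2^{j+1})^\alpha\mathbf 1_{B_{ij}}]\le\big(E_Q[w_i(2^{j+1})\mathbf 1_{B_{ij}}]\big)^\alpha=P_i(B_{ij})^\alpha.$$

Add these bounds, average over $i$, and use the concavity of $x^\alpha$. ■

THEOREM 3.2: *Let $k>0$, and suppose that $ta_t^2\ge\ell>2k$ for all $t\ge t_0$. There is a $c>0$, depending only on $k$, $\ell$ and $t_0$, such that for every rule and every $1\le T\le\infty$,*

$$\frac1n\sum_iE_i[X_T^k]\ge c\sum_{t\le T}t^{k-1}G_t.$$

*Hence*

$$c\sum_{t\le T}t^{k-1}G_t\le V_k(T)\le\frac{\max(k,1)}{1-\bar a}\sum_{t\le T}t^{k-1}G_t,\tag{3.3}$$

*and $V_k(\infty)$ is finite if and only if $\sum_tt^{k-1}G_t$ converges.*

PROOF: By monotone convergence, we may take $T$ finite. Write $M=n^{-1}\sum_iE_i[X_T^k]$. The constants $C_1,C_2,C_3$ below depend only on $k$, $\ell$ and $t_0$.

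Choose $\alpha$ so small that $(1-\alpha)\ell/2>k$, that is, $\beta>k\alpha$. Then choose $\varepsilon$ so small that

$$\varphi=2^{k\alpha}\theta<1.$$

Let $j_0\ge0$ be the least integer with $2^{j_0}\ge t_0$, and put $\mu_j=2^{jk}m_j^{1/\alpha}$. For $j\ge j_0$, Lemma 3.1 says that

$$\mu_{j+1}^\alpha\le\varphi\mu_j^\alpha+\big(2^{(j+1)k}\pi_j\big)^\alpha.$$

Regard the right side as an average with weights $\varphi$ and $1-\varphi$. The convexity of $x^{1/\alpha}$ gives

$$\mu_{j+1}\le\varphi\mu_j+(1-\varphi)^{1-1/\alpha}\,2^{(j+1)k}\pi_j.$$

Let $2^J\le T<2^{J+1}$, and sum over $j_0\le j<J$. Because $\varphi<1$, and because $\mu_j\le2^{j_0k}$ for $j\le j_0$ by Eq. (3.2), we obtain

$$\sum_{j=0}^J\mu_j\le C_1\Big(1+\sum_{j=0}^{J-1}2^{jk}\pi_j\Big).\tag{3.4}$$

If $j<J$, then block $j$ ends before stage $T$. So when $i$ is best, $B_{ij}$ implies $X_T\ge\varepsilon2^j$. Also, for $x\ge0$,

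$$\sum_{j\ge0}2^{jk}\mathbf 1\{x\ge\varepsilon2^j\}\le\frac{(x/\varepsilon)^k}{1-2^{-k}}.$$

It follows that $\sum_{j<J}2^{jk}\pi_j\le C_2M$. Since $G_t$ is nonincreasing, Eqs. (3.2) and (3.4) now yield

$$\sum_{t\le T}t^{k-1}G_t\le2^k\sum_{j=0}^J2^{jk}G_{2^j}\le2^k\sum_{j=0}^J\mu_j\le C_3(1+M).$$

Finally, $n-2$ arms rest at stage 1, so $M\ge(n-2)/n\ge1/3$ and $1+M\le4M$. This proves the lower bound. The upper bound is Theorem 2.2. ■

COROLLARY 3.3:

*(a) Suppose that $a_t=\lambda/\sqrt t$ for large $t$, where $\lambda>0$. For every $k>0$, $V_k(\infty)<\infty$ if and only if $\lambda^2>kn$. Moreover, $V_1(T)=\Theta(\log T)$ if $\lambda^2=n$, and $V_1(T)=\Theta(T^{1-\lambda^2/n})$ if $2<\lambda^2<n$.*

*(b) If $ta_t^2\le n$ for large $t$, then $V_1(T)\to\infty$, and every rule has $E[X]=\infty$ in some admissible environment.*

*(c) If $ta_t^2=n(1+\gamma/\log t)$ for large $t$, then $V_1(\infty)<\infty$ if and only if $\gamma>1$.*

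PROOF: In (a), $\sum_ta_t^4<\infty$, so $G_t=\Theta(t^{-\lambda^2/n})$. Theorem 2.2 gives finiteness for $k<\lambda^2/n$. For $k=\lambda^2/n$, we have $\lambda^2>2k$ because $n\ge3$. Theorem 3.2 therefore shows that this moment, and hence every higher one, is infinite under some $P_i$. The growth rates follow from Eq. (3.3) with $k=1$.

For (b), raise the schedule to $\sqrt{n/t}$ for large $t$ and apply Theorem 3.2. The resulting environments $P_i$ are admissible for the original schedule.

In (c), $G_t=\Theta(t^{-1}(\log t)^{-\gamma})$, and Theorem 3.2 applies with $k=1$. ■

Part (b) shows that the threshold $n$ in Corollary 2.3 cannot be lowered, even for a learner who is told the schedule.

### 3.2. Sharpness of the Hypothesis

For the expected regret, Theorem 3.2 assumes that $\liminf ta_t^2>2$. For every $n\ge3$, the estimate (3.3) becomes false if 2 is replaced by a smaller number.

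PROPOSITION 3.4: *Suppose that $a_t=\lambda/\sqrt t$ for large $t$, where $0<\lambda<\sqrt2$. Then $V_1(T)=O(T^{1-B})$, where*

$$B=\frac{\lambda^2}{n-(1-\lambda/\sqrt2)^2}>\frac{\lambda^2}n.$$

*In particular, $V_1(T)/\sum_{t\le T}G_t\to0$.*

The proof is in the Appendix. The infinite-horizon test also needs some condition on the schedule, as the next example shows.

EXAMPLE 3.5: Let $n=3$. For $m=1,2,\ldots$, take a burst of $7^m$ stages with $a_t=1/2$, followed by a pause of $S_m=\lceil(4/3)^{(2/5)7^m}\rceil$ stages with $a_t=0$. The first $m$ bursts have total length less than $(7/6)7^m$. Hence $G_t\ge(3/4)^{(7/18)7^m}$ during pause $m$. Since $7/18<2/5$, we have $\sum_tG_t=\infty$.

Now let the same two arms play throughout a burst, and let the one with fewer wins rest until the end of the next burst. By Chernoff's bound, the best arm is sent to rest after burst $m$ with probability at most $(3/4)^{7^m/2}$. Therefore, in every admissible environment,

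$$E[X]\le7+\sum_{m\ge1}(3/4)^{7^m/2}(S_m+7^{m+1})<\infty.$$

### 3.3. Almost Surely Finite Regret

If we ask only that $X$ be finite with probability 1, the condition no longer depends on $n$.

THEOREM 3.6:

*(a) Given the schedule, some rule has $X<\infty$ almost surely in all admissible environments if and only if $\sum_ta_t^2=\infty$.*

*(b) For every fixed rule, there are an arm $i$ and a positive nonincreasing schedule with $\sum_ta_t^2=\infty$ such that $P_i(X=\infty)>0$.*

PROOF: Let $A_i$ be the event that arm $i$ rests only finitely often. At most two of these events occur together, so every rule has an arm $i$ with $Q(A_i)\le2/3$.

(a) If the series diverges, then $G_t\to0$, and Eq. (2.2) gives the result. Suppose that it converges, and consider any rule. Each $w_j(t)$ is a martingale under $Q$ with second moment at most $\prod_s(1+a_s^2)<\infty$. Its limit is therefore the density of $P_j$ with respect to $Q$. By Eq. (2.1), the product of these limits is $\prod_s(1-a_s^2)>0$, so each is positive almost surely. Thus $Q(A_i)<1$ implies $P_i(A_i)<1$.

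(b) Let $J_1,J_2,\ldots$ be independent, with $J_m$ uniform on the integers in $[4^m,4^m+2^m)$. Define the random schedule

$$a_t=\frac15\sum_{m\ge1}2^{-J_m}\mathbf 1\{t\le4^{J_m}\}.$$

It is positive, nonincreasing and at most $1/5$. For two such schedules,

$$\sum_ta_ta_t'=\frac1{25}\sum_{m,m'}2^{-|J_m-J'_{m'}|}.$$

Taking $a'=a$ shows that $\sum_ta_t^2=\infty$ for every realization.

Now take $a'$ independent of $a$. If $m\ne m'$, then $|J_m-J'_{m'}|\ge4^{\max(m,m')}/2$, so these terms of the double sum add up to less than 1. The terms with $m=m'$ are independent, lie in $[0,1]$, and have means at most $3\cdot2^{-m}$. Using $e^x\le1+2x$ on $[0,1]$, we get

$$E\exp\Big\{\sum_ta_ta_t'\Big\}\le e^{1/25}\prod_{m\ge1}\Big(1+\frac{6\cdot2^{-m}}{25}\Big)\le e^{7/25}.$$

Let $\bar P$ be the average of $P_i$ over the random schedule. Its density $W_t$ on $\mathcal F_t$ is the average of $w_i(t)$. Weights computed from two fixed schedules satisfy $E_Q[w_i(t)w_i'(t)]\le\prod_s(1+a_sa_s')$, so $E_Q[W_t^2]\le e^{7/25}$. Hence $W_t$ converges in $L^2(Q)$ to the density $W$ of $\bar P$, and

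$$\bar P(A_i)\le Q(A_i)+\tfrac12E_Q|W-1|\le\tfrac23+\tfrac12\sqrt{e^{7/25}-1}<1.$$

So $P_i(A_i)<1$ for some realization of the schedule. ■

## APPENDIX

Proof of Proposition 2.4: In round $r$ of BTW, the first two arms in a queue play until one has $r$ wins, and the loser moves to the back. Since $n\ge3$, the loser rests during the next round. So $X<\infty$ requires the best arm to win all sufficiently late rounds.

At least $r(r-1)/2$ games precede round $r$. Thus $a_t\le C/\sqrt r$ throughout that round, for a constant $C$. For large $r$, if the best arm plays in round $r$, a coupling shows that its conditional probability of losing is at least

$$P\Big(\text{Binomial}\big(2r-1,\ \tfrac12-\tfrac C{2\sqrt r}\big)\ge r\Big).$$

By the central limit theorem, this has a positive limit. Hence the probability of winning all sufficiently late rounds is 0.

In WS-W, an arm's score is its number of wins minus its number of losses. Round $r+1$ begins with one score equal to $(n-1)r$ and the others equal to $-r$. It consists of $n-1$ series of games, the first of which involves the leader. A series ends when one player falls to $-r-1$, and the other player goes on to the next series.

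Let $Z_t$ be the score of the best arm after stage $t$, and suppose that $X<\infty$. In every sufficiently late round $r+1$ that is completed, the best arm must win the first series, and so reaches the score $(n-1)r+1$. During round $r+2$, its score is at least $-r-2$. Consequently,

$$Z_t\ge-\frac1{n-1}\max_{s\le t}Z_s-O(1).\tag{A.1}$$

Generate the best arm's results from independent signs $\xi_t$ with means $a_t$. On the event $X<\infty$, we have $Z_t=\sum_{s\le t}\xi_s+O(1)$. Since $\sum_{s\le t}a_s=O(\sqrt t)$, the law of the iterated logarithm shows that $Z_t/\sqrt{2t\log\log t}$ has upper limit 1 and lower limit $-1$ almost surely on this event. But Eq. (A.1) then makes the lower limit at least $-1/(n-1)\ge-1/2$. So the event has probability 0. ■

Proof of Proposition 3.4: Note that $B<1$. Put $L=\log T$, $T_0=T^{1-B}$ and $h=\sqrt2/\lambda>1$. The definition of $B$ can be written as

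$$\Big(n-1+\frac1h+\frac{(h-1)\lambda^2}2\Big)B=\lambda^2.\tag{A.2}$$

Let $h_n=h$, and let $h_i=1$ for $i<n$. Each arm has a penalty $y_i$, initially 0. When $i$ plays at stage $t$, add

$$h_i\big[(1-h_i/2)a_t^2-a_t\xi\big]$$

to $y_i$, where $\xi=1$ if $i$ wins and $\xi=-1$ if it loses. Hoeffding's lemma [4] gives $E[e^{-s\xi}]\le e^{-sE[\xi]+s^2/2}$ for a random sign $\xi$. Applying it conditionally with $s=h_{i^*}a_t$ shows that $e^{y_{i^*}}$ is a supermartingale in every admissible environment.

Use the following rule.

- At stages $t<T_0$, play the two arms with the smallest penalties among $1,\ldots,n-1$.
- At later stages, play the two with the smallest penalties among all $n$ arms.
- As soon as $n-2$ arms have penalties of at least $BL$, freeze all penalties and let the other two arms play all remaining games.

Before the freeze, both players have penalties below $BL$. Indeed, a player with penalty at least $BL$, together with the resting arms that were eligible at that stage, would supply $n-2$ such arms. Hence all penalties are at most $BL+O(1)$. Here and below, constants may depend on $n$ and the schedule, but not on $t$, $T$ or the environment.

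Consider a stage $T_0\le t\le T$ before the freeze, and let $Y=\sum_iy_i/h_i$ at its start. The terms containing $\xi$ cancel in $Y$. A game at stage $s$ adds $a_s^2$ to $Y$ if arm $n$ rests, and adds $a_s^2(1-(h-1)/2)$ if it plays. Because arm $n$ rests before $T_0$,

$$Y\ge\lambda^2\log t-\frac{(h-1)\lambda^2}2BL-O(1).$$

Suppose that a resting arm has penalty $BL-d$, with $d>0$. This arm and both players have penalties at most $BL-d$, and at least two of these three arms have $h_i=1$. Thus

$$Y\le\Big(n-1+\frac1h\Big)BL-2d+O(1).$$

Comparing the two bounds and using Eq. (A.2), we find that $2d\le\lambda^2\log(T/t)+O(1)$. So every resting arm has penalty at least

$$BL-\frac{\lambda^2}2\log(T/t)-O(1).$$

The same bound holds after the freeze. By Ville's inequality, the best arm rests at a stage $t\in[T_0,T]$ with probability $O(T^{-B}(T/t)^{\lambda^2/2})$. Since $\lambda^2/2<1$,

$$E[X_T]\le T_0+O\Big(T^{-B}\sum_{t\le T}(T/t)^{\lambda^2/2}\Big)=O(T^{1-B}).$$

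Finally, $\sum_{t\le T}G_t=\Theta(T^{1-\lambda^2/n})$, which gives the last assertion. ■
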